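# On Global Convergence with Implicit Layers: A Short Proof from One Equilibrium Equation

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep equilibrium linear model takes its hidden representation to be the fixed point of an affine layer whose weight matrix is normalized by a softmax. Kawaguchi (2021) proved that, under a Polyak–Łojasiewicz condition on the loss, gradient flow on this non-convex model approaches the global minimum value at a linear rate for every width. In this paper, we give a short, self-contained proof of the full theorem, including its trajectory-dependent rate and its version with a finite radius. The end-to-end matrix of the model satisfies an equilibrium equation of its own. Differentiating this equation gives the rate, and taking norms in it gives the radius. The proof needs no time discretization, no formula for the softmax derivative, and no theory of diagonally dominant matrices. It also improves the worst-case constant from $1/(m(1+\gamma)^2)$ to $1/(1+\gamma\sqrt m)^2$, where $m$ is the width and $\gamma$ is the discount factor.

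## 1 Introduction

A weight-tied network applies one layer repeatedly:
$$
z^{(l)}=h(z^{(l-1)};x,\theta),\qquad l=1,2,\dots,
$$
where $x$ is the input and $\theta$ collects the shared parameters. The *deep equilibrium model* of Bai et al. (2019) replaces this iteration by its fixed point. Training differentiates through the fixed-point equation, so the intermediate layers need not be stored.

The resulting objective is non-convex even when $h$ is affine in $z$. Kawaguchi (2021) studied this case, with a softmax on the weights to guarantee that the fixed point exists. His main theorem gives global linear convergence of gradient flow for a general class of losses, without over-parameterization. The rate is the smallest eigenvalue, along the trajectory, of an explicit matrix $D_t$. The original proof has seven parts, five of which serve to derive $D_t$. They compute gradients entry by entry, discretize the flow, expand the softmax and a matrix inverse in the step size, and pass back to continuous time. A theorem on inverses of diagonally dominant matrices then handles the radius on which the loss is well behaved.

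In this paper, we replace these computations by one observation. If $P$ is the normalized weight matrix and $B$ is the output matrix, then the end-to-end matrix $Z$ satisfies
$$
Z=B+\gamma ZP .
$$
One use of the product rule on this equation shows that $D_t$ is the Gram matrix of the Jacobian of $Z$. One use of the triangle inequality gives the radius bound. The standard Polyak–Łojasiewicz argument then finishes the proof.

Section 2 defines the model and derives this equation. Section 3 states the convergence theorem and also recovers Kawaguchi's two corollaries and his trust region theorem. Section 4 discusses earlier work and the sources of the ideas, and Section 5 concludes. The entire proof of the main theorem consists of Proposition 1 and Appendix A.1.

## 2 Preliminaries

We keep the notation of Kawaguchi (2021). Fix training data $((x_i,y_i))_{i=1}^n$ with targets in an arbitrary set $\mathcal Y$, a feature map $\phi$ with values in $\mathbb R^m$, and a loss $\ell:\mathbb R^{m_y}\times\mathcal Y\to\mathbb R_{\ge0}$. The objective of the ordinary linear model is
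$$
L_0(W)=\sum_{i=1}^n\ell(W\phi(x_i),y_i),\qquad W\in\mathbb R^{m_y\times m}.
$$
For a matrix $X$, we write $X_{*k}$ for its $k$-th column, $X_{k*}$ for its $k$-th row, and $\operatorname{vec}(X)$ for its stacked columns. The norm induced by the vector $p$-norm is $\|X\|_p$, so $\|X\|_1$ is the largest absolute column sum. The Frobenius norm is $\|X\|_F$, and $\otimes$ is the Kronecker product.

### 2.1 Deep Equilibrium Linear Models

Fix $\gamma\in(0,1)$. The parameters are $\theta=(A,B)$ with $A\in\mathbb R^{m\times m}$ and $B\in\mathbb R^{m_y\times m}$. The model is
$$
f_\theta(x)=B\lim_{l\to\infty}z^{(l)},\qquad z^{(l)}=\gamma\sigma(A)z^{(l-1)}+\phi(x),\qquad \sigma(A)_{ij}=\frac{e^{A_{ij}}}{\sum_{k=1}^m e^{A_{kj}}},
$$
and its objective is $L(A,B)=\sum_{i=1}^n\ell(f_\theta(x_i),y_i)$. Throughout, $(A_t,B_t)_{t\ge0}$ is any solution of the gradient flow
$$
\frac{d}{dt}A_t=-\frac{\partial L}{\partial A}(A_t,B_t),\qquad \frac{d}{dt}B_t=-\frac{\partial L}{\partial B}(A_t,B_t).
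$$
A subscript $t$ on a function of $(A,B)$ means evaluation at $(A_t,B_t)$.

### 2.2 Preliminary Observation on the End-to-End Matrix

Write $P=\sigma(A)$ and $U=I_m-\gamma P$. Each column of $P$ is a probability vector, so $\|P\|_1=1$.

**Proposition 1.** *The matrix $U$ is invertible, and $z^{(l)}\to U^{-1}\phi(x)$. The matrix $Z:=BU^{-1}$ is a smooth function of $(A,B)$, and it satisfies $L(A,B)=L_0(Z)$ and*
$$
Z=B+\gamma ZP. \tag{1}
$$

*Proof.* If $Uz=0$, then $\|z\|_1\le\gamma\|z\|_1$, so $z=0$. The vector $z^*=U^{-1}\phi(x)$ satisfies $z^{(l)}-z^*=(\gamma P)^l(z^{(0)}-z^*)\to0$, and hence $f_\theta=Z\phi$. Smoothness follows from Cramer's rule, and (1) restates $ZU=B$. ∎

## 3 Main Results

Section 3.1 treats convergence. Section 3.2 uses the same Jacobian to recover the relation to the trust region method.

### 3.1 Convergence Analysis

#### 3.1.1 The Polyak–Łojasiewicz Inequality and Further Notation

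For $R\in(0,\infty]$, define
$$
L^*_{0,R}=\inf_{\|W\|_1<R}L_0(W),\qquad L^*_R=\inf_{A\in\mathbb R^{m\times m},\ \|B\|_1<(1-\gamma)R}L(A,B).
$$
Both values are finite because $\ell\ge0$. For $R=\infty$ they are the unconstrained infima, denoted $L_0^*$ and $L^*$.

**Definition 1.** The function $L_0$ satisfies the *Polyak–Łojasiewicz (PL) inequality with radius $R$ and parameter $\kappa>0$* if
$$
\tfrac12\|\nabla L_0(W)\|_F^2\ge\kappa\,\big(L_0(W)-L^*_{0,R}\big)\qquad\text{whenever }\|W\|_1<R .
$$

The column $P_{*k}$ depends only on $A_{*k}$. Let $J_k\in\mathbb R^{m\times m}$ be its Jacobian, $(J_k)_{ij}=\partial P_{ik}/\partial A_{jk}$. Kawaguchi's rate matrix is
$$
D=\sum_{k=1}^m (U^{-\top})_{*k}(U^{-1})_{k*}\otimes\Big(I_{m_y}+\gamma^2BU^{-1}J_kJ_k^\top U^{-\top}B^\top\Big). \tag{2}
$$
We set $\lambda_T=\inf_{t\in[0,T]}\lambda_{\min}(D_t)$, where $\lambda_{\min}$ denotes the smallest eigenvalue.

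#### 3.1.2 Main Convergence Theorem

The following is Theorem 1 of Kawaguchi (2021). Only the middle term of (4) is new in the statement.

**Theorem 1.** *Assume that $q\mapsto\ell(q,y_i)$ is differentiable for each $i$. Let $T>0$, $R\in(0,\infty]$ and $\kappa>0$. If $L_0$ satisfies the PL inequality with radius $R$ and parameter $\kappa$, and $\|B_t\|_1<(1-\gamma)R$ for all $t\in[0,T]$, then*
$$
L(A_T,B_T)\le L^*_R+\big(L(A_0,B_0)-L^*_{0,R}\big)e^{-2\kappa\lambda_TT}. \tag{3}
$$
*Moreover, every $D_t$ is positive definite. For all $T\ge0$, and in the limit $T\to\infty$,*
$$
\lambda_T\ \ge\ \frac1{(1+\gamma\sqrt m)^2}\ \ge\ \frac1{m(1+\gamma)^2}. \tag{4}
$$

*Proof.* Differentiating (1) gives $D=MM^\top$, where $M$ is the Jacobian of $\operatorname{vec}(Z)$. The loss therefore decreases at speed at least $\lambda_T\|\nabla L_0(Z_t)\|_F^2$. Taking norms in (1) shows that the PL inequality applies at $Z_t$. The complete proof is in Appendix A.1. ∎

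The new constant in (4) is asymptotically optimal in the width. Let $m\ge2$ and $B_0=0$, so that $\lambda_T\le\lambda_{\min}(D_0)=\|U_0\|_2^{-2}$. Let $A_0$ have first row $(a,\dots,a)$ and zeros elsewhere. As $a\to\infty$, the first row of $U_0$ tends to $(1-\gamma,-\gamma,\dots,-\gamma)$. Thus $\lambda_T\le1/(\gamma^2(m-1))$ for large $a$. For fixed $\gamma$, the ratio of this upper bound to $(1+\gamma\sqrt m)^{-2}$ tends to one as $m\to\infty$.

#### 3.1.3 Examples: Square Loss and Logistic Loss

For completeness, we recover the two examples of Kawaguchi (2021). Let $\Phi\in\mathbb R^{m\times n}$ have columns $\phi(x_i)$. Assume $\Phi\ne0$, and let $s$ be its smallest nonzero singular value. When $\Phi$ has full rank, as in the original statements, $s=\sigma_{\min}(\Phi)$.

**Corollary 1.** *For $\ell(q,y)=\|q-y\|_2^2$ and every $T>0$,*
$$
L(A_T,B_T)\le L^*+\big(L(A_0,B_0)-L_0^*\big)e^{-4s^2\lambda_TT}.
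$$

*Proof.* The PL inequality holds with $R=\infty$ and $\kappa=2s^2$; see Appendix A.3. ∎

For the logistic loss, take $m_y=1$ and $p_i(W)=1/(1+e^{-W\phi(x_i)})$. Let $\rho(R)$ be the infimum of $p_i(W)(1-p_i(W))$ over all $i$ and all $\|W\|_1<R$.

**Corollary 2.** *Let $\ell(q,y)=\log(1+e^q)-yq+\tau q^2$ with $y\in\{0,1\}$ and $\tau\ge0$. If $\operatorname{rank}(\Phi)=m$ and $\|B_t\|_1<(1-\gamma)R$ on $[0,T]$, then (3) holds with $\kappa=(2\tau+\rho(R))s^2$.*

*Proof.* The Hessian of $L_0$ is at least $\kappa I_m$ on the ball of radius $R$; see Appendix A.4. ∎

### 3.2 Relation to the Trust Region Newton Method

Let $g_t$ and $H_t$ be the gradient and Hessian of $L_0$ at $Z_t$, taken with respect to $\operatorname{vec}(W)$. Define
$$
L_0^t(v)=L_0(Z_t)+g_t^\top v+\tfrac12v^\top H_tv,\qquad w_t=\tfrac{d}{dt}\operatorname{vec}(Z_t),\qquad \|v\|_G^2=v^\top Gv .
$$

**Theorem 2.** *Assume that each $q\mapsto\ell(q,y_i)$ is twice differentiable, and fix $t\ge0$. For all sufficiently small $\delta>0$, the matrix $G_t=D_t^{-1}-\delta H_t$ is positive definite, and $\frac{d}{dt}f_{\theta_t}=\frac1\delta V_t\phi$ for a matrix $V_t$ with*
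$$
\operatorname{vec}(V_t)\in\operatorname*{argmin}_{\|v\|_{G_t}\le\delta\|w_t\|_{G_t}}L_0^t(v).
$$

*Proof.* Adding $\|v\|_{G_t}^2/(2\delta)$ to $L_0^t(v)$ cancels the Hessian term; see Appendix A.2. ∎

For $m_y=1$, we have $D=U^{-\top}SU^{-1}$, where $S$ is diagonal with $S_{kk}=1+\gamma^2\|J_k^\top Z^\top\|_2^2$. Setting $F_t=U_t^{-1}H_tU_t^{-\top}$ gives $G_t=U_t(S_t^{-1}-\delta F_t)U_t^\top$. This case is Theorem 2 of Kawaguchi (2021), whose statement likewise requires the second derivatives to exist. The version above allows any output dimension.

## 4 Related Work

The closest work is Kawaguchi (2021), which contains the only earlier proof of Theorem 1 that we know. The model, the matrix $D_t$, the convergence of the layers, and the original forms of the results in Section 3 are due to him. We retain three ideas from his proof: tracking $Z=BU^{-1}$, bounding $D$ below by discarding its $\gamma^2$ term, and integrating the PL inequality. He also noted that implicit differentiation of the hidden state can supply his gradient formula, which leaves the rest of his argument in place. Our change is to work with equation (1) for $Z$. Step 1 of Appendix A.1 replaces his Appendices A.1.1–A.1.5. Step 3 replaces his verification of diagonal dominance and his use of the Ahlberg–Nilson–Varah bound.

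The general techniques we use are well known. Linear convergence under the PL inequality goes back to Polyak (1963). The Gram matrix of a Jacobian is the tangent kernel of Jacot et al. (2018). Liu et al. (2022) and Terjék and González-Sánchez (2022) use its smallest eigenvalue to obtain PL inequalities for composite objectives. Keeping only the output-layer block of that matrix is a step in Nguyen (2021) and Ling et al. (2023). Finally, the transpose of (1) is the Bellman equation of a discounted Markov reward process. Differentiating that equation is how Sutton et al. (1999) derive the policy gradient theorem, and our norm estimate is the usual bound on a discounted value function.

Later convergence results for equilibrium models address different settings. Gao et al. (2022), Ling et al. (2023) and Truong (2025) treat nonlinear activations with the square loss under over-parameterization. Dandapanthula and Ramdas (2025) treat linear equilibrium models without the softmax, for the square loss, through a conservation law. These results do not contain Theorem 1. The output-layer argument alone does not give it either: applied here, it yields (3) with $\inf_{t\le T}\|U_t\|_2^{-2}$, which is only a lower bound on $\lambda_T$. Equation (1) gives the Jacobian in $A$ and in $B$ in the same line, and so it yields the full rate.

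## 5 Conclusion

We have proved the global convergence theorem for deep equilibrium linear models by differentiating one equation and taking norms in it. The proof covers every loss, radius and initialization allowed by the original statement, and it gives an asymptotically optimal lower bound on $\lambda_T$.

The only property of the softmax used in the proof of Theorem 1 is that it maps each column smoothly to a probability vector. The theorem therefore holds for any normalization with this property. The argument does need the layer to be affine in the hidden state, since otherwise there is no end-to-end matrix. Like the original theorem, it concerns gradient flow and does not cover discrete or stochastic updates.

## Appendix A: Proofs

We use two identities that follow directly from the definition of the Kronecker product. For column vectors $u,a$ and a matrix $C$,
$$
\operatorname{vec}(Ca\,u^\top)=(u\otimes C)\,a,\qquad (u\otimes C)(u\otimes C)^\top=uu^\top\otimes CC^\top .
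$$

### A.1 Proof of Theorem 1

Steps 1–3 hold at every point $(A,B)$. The flow enters only in Step 4.

**Step 1: Differentiating the equation.** The product rule applied to (1) gives $(dZ)\,U=dB+\gamma Z\,dP$, where $dP_{*k}=J_k\,dA_{*k}$. Let $u_k^\top$ be the $k$-th row of $U^{-1}$. Multiplying on the right by $U^{-1}$ gives
$$
dZ=\sum_{k=1}^m\big(dB_{*k}+\gamma ZJ_k\,dA_{*k}\big)\,u_k^\top .
$$
Hence the Jacobian $M$ of $(A,B)\mapsto\operatorname{vec}(Z)$ has the column block $u_k\otimes I_{m_y}$ for $B_{*k}$ and the column block $u_k\otimes\gamma ZJ_k$ for $A_{*k}$. Summing over these blocks and comparing with (2),
$$
MM^\top=\sum_{k=1}^m u_ku_k^\top\otimes\big(I_{m_y}+\gamma^2ZJ_kJ_k^\top Z^\top\big)=D. \tag{5}
$$

**Step 2: Bounding the eigenvalue.** Each block contributes a positive semidefinite term to $MM^\top$. Keeping only the blocks for $B$,
$$
D\succeq\sum_{k=1}^m u_ku_k^\top\otimes I_{m_y}=(UU^\top)^{-1}\otimes I_{m_y}\succeq\|U\|_2^{-2}\,I .
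$$
Since $\|P\|_F^2\le\sum_{i,j}P_{ij}=m$, we have $\|U\|_2\le1+\gamma\sqrt m\le\sqrt m\,(1+\gamma)$. This proves $D\succ0$ and (4). The bound passes to the limit $T\to\infty$ because $\lambda_T$ is nonincreasing in $T$.

**Step 3: Taking norms in the equation.** Equation (1) gives $\|Z\|_1\le\|B\|_1+\gamma\|Z\|_1$. Therefore $\|B\|_1<(1-\gamma)R$ implies $\|Z\|_1<R$. It follows that $L^*_{0,R}\le L^*_R$, and that the PL inequality applies at $Z_t$ for all $t\in[0,T]$.

**Step 4: Integrating.** Let $E(t)=L(A_t,B_t)-L^*_{0,R}$ and $g_t=\operatorname{vec}(\nabla L_0(Z_t))$. By the chain rule, the gradient of $L=L_0\circ Z$ at $(A_t,B_t)$ is $M_t^\top g_t$. For $t\in[0,T]$, the flow equation, (5) and the PL inequality give
$$
E'(t)=-\|M_t^\top g_t\|_2^2=-g_t^\top D_tg_t\le-\lambda_T\|g_t\|_2^2\le-2\kappa\lambda_TE(t).
$$
Thus $e^{2\kappa\lambda_Tt}E(t)$ is nonincreasing on $[0,T]$, so $E(T)\le E(0)e^{-2\kappa\lambda_TT}$. Together with $L^*_{0,R}\le L^*_R$, this is (3). ∎

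### A.2 Proof of Theorem 2

Since $D_t\succ0$, we have $G_t\succ0$ for all small $\delta>0$. By the chain rule and (5), $w_t=-M_tM_t^\top g_t=-D_tg_t$. The function
$$
L_0^t(v)+\frac1{2\delta}\|v\|_{G_t}^2=L_0(Z_t)+g_t^\top v+\frac1{2\delta}v^\top D_t^{-1}v
$$
is a strictly convex quadratic, minimized at $v^*=-\delta D_tg_t=\delta w_t$. Hence, whenever $\|v\|_{G_t}\le\|v^*\|_{G_t}$,
$$
L_0^t(v)-L_0^t(v^*)\ge\frac1{2\delta}\big(\|v^*\|_{G_t}^2-\|v\|_{G_t}^2\big)\ge0 .
$$
Take $\operatorname{vec}(V_t)=v^*$. Differentiating $f_{\theta_t}=Z_t\phi$ gives $\frac{d}{dt}f_{\theta_t}=\frac1\delta V_t\phi$. ∎

### A.3 Proof of Corollary 1

Let $Y$ have columns $y_i$, let $\Pi\in\mathbb R^{n\times n}$ be the orthogonal projection onto the row space of $\Phi$, and put $N=W\Phi-Y\Pi$. Then
$$
L_0(W)=\|N\|_F^2+\|Y(I_n-\Pi)\|_F^2,\qquad \nabla L_0(W)=2N\Phi^\top .
$$
The first identity gives $L_0(W)-L_0^*\le\|N\|_F^2$. The rows of $N$ lie in the row space of $\Phi$, so the second gives $\frac12\|\nabla L_0(W)\|_F^2\ge2s^2\|N\|_F^2$. Theorem 1 therefore applies with $R=\infty$ and $\kappa=2s^2$. ∎

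### A.4 Proof of Corollary 2

If $\kappa=0$, then (3) follows from $L^*_{0,R}\le L^*_R$ and the fact that $L$ does not increase along the flow. Suppose $\kappa>0$. On the convex set $\{\|W\|_1<R\}$,
$$
\nabla^2L_0(W)=\sum_{i=1}^n\big(p_i(W)(1-p_i(W))+2\tau\big)\phi(x_i)\phi(x_i)^\top\succeq(\rho(R)+2\tau)\,\Phi\Phi^\top\succeq\kappa I_m .
$$
For $W$ and $W'$ in this set, Taylor's theorem and completing the square give
$$
L_0(W')\ge L_0(W)+\langle\nabla L_0(W),W'-W\rangle+\frac\kappa2\|W'-W\|_F^2\ge L_0(W)-\frac{\|\nabla L_0(W)\|_F^2}{2\kappa}.
$$
Taking the infimum over $W'$ gives the PL inequality with radius $R$ and parameter $\kappa$, so Theorem 1 applies. ∎
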